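# A Tight Lower Bound on Dynamic Programming for Posterior Probabilities of Structural Features in Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of exact Bayesian averaging over network structures. The dynamic program of Koivisto and Sood (2004) uses $O(n2^n)$ multiplications, but its structure prior favors graphs with many topological orders. Tian and He (2009) removed this bias with an $O(3^n)$ algorithm. In this paper, we prove that dynamic programming cannot avoid the larger base. We consider all programs that add, subtract and multiply local scores in such a way that every term in the expanded output is a directed acyclic graph. Any such program needs $3^{n-3}-2^{n-3}$ multiplications to compute the probability of the data, or its joint probability with a single edge. This holds for every positive modular prior, and for the uniform prior on Markov equivalence classes, even if the program has to be correct only on BDe scores of binary data. The algorithm of Tian and He is therefore optimal in this class up to a constant factor. If the indegree is restricted to $\alpha n$, for any fixed $0<\alpha<1$, the bound becomes $\Omega(2^n(3/2)^{\alpha n})$.

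## 1 Introduction

Data seldom determine the structure of a Bayesian network. The Bayesian approach therefore evaluates a structural feature $f$, such as an edge, by averaging over all directed acyclic graphs (DAGs). Exact methods compute the posterior as $P(f,D)/P(D)$, where the numerator and the denominator are weighted sums over the DAGs on $n$ nodes.

Two dynamic programming (DP) algorithms are standard for these sums. The first sums over node orders and uses $O(n2^n)$ multiplications [Koivisto and Sood, 2004, Koivisto, 2006]. It counts a DAG once for each of its topological orders, so Markov equivalent DAGs can receive different prior probabilities [Friedman and Koller, 2003]. The second applies inclusion-exclusion to the roots of the DAG [Tian and He, 2009]. It counts each DAG once and takes $O(3^n)$ operations.

The gap between the bases 2 and 3 has narrowed very little. Talvitie *et al.* (2019) used inclusion-exclusion to sample DAGs exactly after $\tilde O(3^n)$ preprocessing. Harviainen and Koivisto (2024) lowered the expected time for sampling to $O(2.829^n)$ by a rejection method, which does not evaluate the sum exactly. For the sum itself, Koivisto and Röyskö (2020) obtained $O(2.985^n)$ operations through fast matrix multiplication. We know of no result that rules out a better recurrence, one that counts each DAG once and is as fast as the sum over orders.

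We rule out such a recurrence. Call a program *acyclic* if multiplying out its output, before any cancellation, produces only terms that are DAGs. The class contains both DP algorithms and every way of evaluating the sum by additions and multiplications alone. It also allows arbitrary overcounting of DAGs corrected by subtraction. We show that an acyclic program for $P(D)$ or $P(u\to v,D)$ needs $3^{n-3}-2^{n-3}$ multiplications (Theorem 1). No complexity assumption is involved, and the bound matches the algorithm of Tian and He up to a constant factor. Under a maximum indegree $k\ge 3n^{2/3}$, the cost still exceeds $2^n$ by a factor exponential in $k$ (Theorem 2). Our results do not cover constant indegree or approximate computation. Some restriction on the program is also necessary, in view of the algorithm of Koivisto and Röyskö.

The proof borrows two ideas. The first is to exchange parts of two terms that pass through the same multiplication, as in the lower bounds of Jerrum and Snir (1982). That method uses only the set of terms. It cannot suffice here, since the sum over orders has the same terms and needs only $O(n2^n)$ multiplications. Yehudayoff (2019) gave lower bounds that depend on the coefficients, but for programs without subtraction. The second idea is to count products by the dimension of a set of common zeros [Kumar, 2019, Gesmundo *et al.*, 2022]. A single such count cannot exceed the number of inputs, which is $n2^{n-1}$. We apply it to $2^{n-3}$ different restrictions of the sum, and we use the exchange argument to show that no multiplication is counted twice.

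Section 2 reviews the sum over DAGs and defines acyclic programs. Section 3 proves the main lower bound, and Section 4 treats restricted indegree. Section 5 gives consequences for computing all edge posteriors and for representing the posterior by a sum-product network. Section 6 concludes.

## 2 Bayesian Averaging by Dynamic Programming

A DAG $G$ on $V=\{1,\ldots,n\}$ is given by its parent sets $Pa_i\subseteq V-\{i\}$. For complete data $D$, the marginal likelihood is $P(D|G)=\prod_i score_i(Pa_i:D)$. We use the BDe score with uniform hyperparameters and any fixed equivalent sample size [Heckerman *et al.*, 1995]. The feature $f$ will be the constant 1 or the indicator of an edge. We want to compute

$$P(f,D)=\sum_G f(G)P(G)P(D|G). \quad (1)$$

Let $k$ be the maximum indegree, with $k=n-1$ unless stated otherwise. We assume that there are positive functions $Q_i$ such that

$$P(G)=\prod_{i=1}^n Q_i(Pa_i) \quad (2)$$

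whenever $G$ has indegree at most $k$ and is the only member of its Markov equivalence class. Every positive modular prior satisfies this assumption. So does the prior that gives equal probability to each equivalence class. The inputs of the computation are

$$B_i(J)\equiv Q_i(J)\,score_i(J:D),\qquad J\subseteq V-\{i\}.$$

Let $A_i(U)\equiv\sum_{J\subseteq U}B_i(J)$. For $T\subseteq V$, let $RR(T)$ be the sum of $\prod_{i\in T}B_i(Pa_i)$ over the DAGs in which all nodes outside $T$ are roots. Proposition 1 of [Tian and He, 2009] states that $RR(\emptyset)=1$ and

$$RR(T)=\sum_{\emptyset\ne T'\subseteq T}(-1)^{|T'|+1}RR(T-T')\prod_{j\in T'}A_j(V-T). \quad (3)$$

For a modular prior, this gives $P(D)=RR(V)$ in $O(3^n)$ operations, with or without an indegree bound. Keeping only the parent sets of $v$ that contain $u$ gives $P(u\to v,D)$. Repeated use of Eq. (3) yields, for $U\ne V$,

$$RR(V-U)=\sum_{U=U_0\subsetneq\cdots\subsetneq U_r=V}(-1)^{|V-U|+r}\prod_{l=1}^{r}\ \prod_{j\in U_l-U_{l-1}}A_j(U_{l-1}), \quad (4)$$

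where the sum is over chains of all lengths. This is a polynomial identity, so it also holds for complex values of the inputs.

A *program* is a finite sequence of steps, the last of which is the output. Each step is one of the following:

- an input $B_i(J)$;
- a linear combination of earlier steps, with nonzero real coefficients;
- a *multiplication* of two earlier steps.

Our lower bounds count only multiplications. We may assume that every step is used in computing the output.

An *expansion* of a step is defined recursively. An input is its own expansion. To expand a linear combination, we choose one operand and expand it. To expand a multiplication, we expand both operands. The *term* of an expansion is the product of the inputs that it reaches. Its *value* is the term times the coefficients of all chosen operands. The polynomial computed by a step is the sum of the values of its expansions.

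**Definition 1** *A program is acyclic if the term of every expansion of its output is $\prod_{i=1}^nB_i(Pa_i)$ for some DAG.*

The program given by Eq. (3) is acyclic, because the nodes in $T'$ take their parents from outside $T$. Any program with positive coefficients that computes the polynomial $RR(V)$ is also acyclic, because none of its terms can cancel.

The output of an acyclic program has the form

$$\sum_G c(G)\prod_{i=1}^nB_i(Pa_i) \quad (5)$$

for some real numbers $c(G)$. BDe scores satisfy algebraic identities, so correctness on all data sets does not determine every $c(G)$. It does determine the coefficients that we need. Call a DAG *even* if all its parent sets have even size.

**Proposition 1** *Suppose that an acyclic program outputs $P(f,D)$ for every complete data set $D$ on $n$ binary variables. Then $c(G)=f(G)$ for every even DAG $G$ of indegree at most $k$.*

We prove Proposition 1 in the Appendix. From here on, the inputs are treated as indeterminates.

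## 3 A Lower Bound for a Single Feature

We will associate a family of DAGs with each subset $S$ of a set of $n-3$ nodes. We then show that summing over this family takes $2^{|S|}-1$ multiplications, and that different subsets require different multiplications. Adding over $S$ gives the base 3.

### 3.1 Restricting the parent sets

We describe the construction in the generality needed for Section 4. Partition the nodes as

$$V=M\cup\{a,d\}\cup Z,\qquad Z=\{z_1,\ldots,z_q\},\qquad M\neq\emptyset .$$

Fix a set $K\subseteq M$ and sets $M_1,\ldots,M_q\subseteq M$. We call $z_l$ a *reader* of each node in $M_l$. We require that any two nodes of $M$, equal or not, have a common reader. For Theorem 1 it is enough to take $q=1$ and $K=M_1=M$.

The node $d$ serves only to make parent sets even. For $J\subseteq V-\{d\}$, let $J^*=J$ if $|J|$ is even, and let $J^*=J\cup\{d\}$ otherwise. For each $S\subseteq M$ we allow the following parent sets.

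| Node | Allowed parent sets |
|---|---|
| $d$ | $\emptyset$ |
| $a$ | $U^*$, for $U\subseteq S\cap K$ |
| $j\in S$ | $\emptyset$, or $(J\cup\{a\})^*$ for $J\subseteq S-\{j\}$ with at most one element outside $K$ |
| $z_l$ | $((S\cap M_l)\cup\{a\})^*$ |
| $w\in M-S$ | $(Z\cup\{a\})^*$ |

A DAG, an expansion, or a part of an expansion *fits* $S$ if it uses only these parent sets. A node $j\in S$ is *active* in it if $j$ receives a nonempty parent set.

An allowed choice of parent sets is a DAG exactly when no node of $U$ is active and the edges among active nodes form no cycle. Indeed, an active node of $U$ would form a cycle with $a$. Conversely, under these two conditions we can order the nodes as follows: $d$, the roots in $S$, $a$, the active nodes, $Z$, and $M-S$.

For an expansion or part of one that fits $S$, define its *weight* as the number of active nodes in it, plus $|U|$ if it contains the input $B_a(U^*)$. In an acyclic program, an expansion of the output that fits $S$ has weight at most $|S|$. We call it *tight for $S$* if its weight equals $|S|$. This means that its active nodes are exactly those of $S-U$.

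Throughout this section, we fix an acyclic program satisfying

$$c(G)=1\quad\text{for every DAG $G$ that fits some } S\subseteq M. \quad (6)$$

### 3.2 Assigning multiplications to subsets

A *context* of a step $g$ is an expansion of the output in which one occurrence of $g$ is left unexpanded. Any context of $g$ can be completed by any expansion of $g$, and the result has exactly one input for each node. Hence all expansions of $g$ involve the same nonempty set of nodes, and all contexts of $g$ involve the remaining nodes. In particular, $g$ occurs at most once in an expansion of the output.

A multiplication $g$ therefore divides $V$ into three *sides*: the nodes of its first operand, the nodes of its second operand, and the rest, which may be empty. We name the sides $V_0,V_1,V_2$ so that $a\in V_0$. A *piece* on a side is an expansion of the corresponding operand or, for the remaining side, a context of $g$. We will use the following fact repeatedly.

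> **Exchange property.** The expansions of the output that contain $g$ are exactly the combinations of one piece on each side. The value of a combination is the product of the values of its three pieces.

Call a set of nodes *large* if it contains all the readers of some node of $M$. Because any two nodes of $M$ have a common reader, any two large sets intersect.

Given an expansion of the output that fits $S$, call a set *heavy* if it is large and contains an active node. A multiplication in this expansion is *critical* if $V_1\cup V_2$ is heavy but neither $V_1$ nor $V_2$ is heavy.

**Proposition 2** *An expansion of the output that fits $S$ and has an active node contains exactly one critical multiplication.*

*Proof:* After suppressing the linear combinations, the expansion is a binary tree. Its leaves are labelled by the nodes of $V$, and its internal vertices are multiplications. Attach one unlabelled leaf above the top vertex. Every multiplication now has three neighbors, and deleting it leaves three components whose labels are its three sides.

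Root this tree at the leaf $a$. Give every other vertex the set of labels in its subtree. A multiplication then has the set $V_1\cup V_2$, and its two children have the sets $V_1$ and $V_2$.

The neighbor of $a$ has the set $V-\{a\}$, which is heavy. No leaf is heavy, since a heavy set contains both a reader and a node of $M$. Supersets of heavy sets are heavy, and two disjoint sets cannot both be heavy. The heavy vertices therefore form a path starting at the neighbor of $a$. The last vertex of this path is the only critical multiplication. □

Let $\mathcal C(S)$ be the set of multiplications that are critical in at least one expansion that is tight for $S$.

**Proposition 3** *The sets $\mathcal C(S)$, $S\subseteq M$, are pairwise disjoint.*

*Proof:* Let $g$ be critical in an expansion $e$ that is tight for $S$, and also in an expansion $e'$ that is tight for $S'$. Suppose that $w\in S-S'$, and let $V_i$ be the side of $g$ containing $w$.

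Replace the piece of $e$ on $V_i$ by the piece of $e'$. By the exchange property the result is an expansion of the output, so its term is a DAG. In this DAG, every node of $Z\cup\{a\}$ is a parent of $w$, because $w\notin S'$. The nodes outside $V_i$ keep their parents from $e$. Since there is no cycle,

$$\text{every node of } Z\cup\{a\} \text{ that is a child of $w$ in $e$ lies in } V_i. \quad (7)$$

As $w\in S$, all readers of $w$ are children of $w$ in $e$. By (7), $V_i$ is large. The set $V_1\cup V_2$ is also large and is disjoint from $V_0$, so $i\ne0$. Thus $a\notin V_i$, and (7) shows that $w$ is not a parent of $a$ in $e$. Since $e$ is tight, $w$ is active in $e$. But then $V_i$ is heavy in $e$, contradicting the assumption that $g$ is critical.

Hence $S\subseteq S'$, and by symmetry $S=S'$. □

### 3.3 Counting the multiplications for one subset

Fix $S\subseteq M$. Let $\Phi_S$ be the sum of the values of all expansions that are tight for $S$ and have an active node. We first write $\Phi_S$ using one product for each member of $\mathcal C(S)$.

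**Proposition 4** *There are polynomials $h_g$ and $h'_g$ such that*

$$\Phi_S=\sum_{g\in\mathcal C(S)}h_g\,h'_g. \quad (8)$$

*Each $h_g$ uses only inputs allowed for $S$ and uses no input of the node $a$. It is homogeneous of positive degree in the inputs that make a node active.*

*Proof:* Let $g\in\mathcal C(S)$. For $i=0,1,2$, let $w_i$ be the greatest weight of a piece on $V_i$ that fits $S$. Let $p_i$ be the sum of the values of the pieces on $V_i$ that fit $S$ and have weight $w_i$.

Any three pieces that fit $S$ combine into an expansion that fits $S$, so $w_0+w_1+w_2\le|S|$. Equality holds because some tight expansion contains $g$. The tight expansions containing $g$ are therefore exactly the combinations of three pieces of greatest weight, and their values add up to $p_0p_1p_2$.

In each of these expansions, $V_1$ contains exactly $w_1$ active nodes and $V_2$ contains exactly $w_2$. Whether $g$ is critical depends only on its sides and on these two numbers. So $g$ is critical in every tight expansion that contains it, and $w_1+w_2>0$.

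By Proposition 2, adding $p_0p_1p_2$ over $g\in\mathcal C(S)$ counts each tight expansion with an active node exactly once. For each $g$, choose $i\in\{1,2\}$ with $w_i>0$. Let $h_g=p_i$, and let $h'_g$ be the product of the other two factors. □

So far we have not used the coefficients $c(G)$, and everything above applies equally to the sum over orders. The next step uses the fact that each DAG is counted once. Define

$$\mathcal U(S)\equiv\{U\subseteq S\cap K:\ U\ne S\}.$$

**Proposition 5** $\quad|\mathcal C(S)|\ge|\mathcal U(S)|$.

*Proof:* We may assume $S\ne\emptyset$. Introduce a complex variable $t_U$ for each $U\in\mathcal U(S)$. We will substitute linear forms in these variables for the inputs of active nodes.

Let $O=S-K$. If $O\ne\emptyset$, choose a map $\nu:S\to O$ that permutes $O$ in a single cycle and is arbitrary on $S\cap K$. For $j\in S$ and $J\subseteq S-\{j\}$, define

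$$\alpha_j(J)\equiv\begin{cases}0&\text{if } O\ne\emptyset \text{ and } \nu(j)\in J,\\ t_{J\cap K}&\text{otherwise,}\end{cases} \quad (9)$$

$$b_j(J)\equiv\sum_{J'\subseteq J}(-1)^{|J-J'|}\alpha_j(J'). \quad (10)$$

Möbius inversion gives $\sum_{J'\subseteq J}b_j(J')=\alpha_j(J)$. If $J$ contains a node outside $K$ other than $\nu(j)$, then $\alpha_j$ does not depend on that node, and the terms of Eq. (10) cancel in pairs. Hence $b_j(J)=0$ whenever $J$ has more than one element outside $K$.

Substitute $b_j(J)$ for each allowed input $B_j((J\cup\{a\})^*)$ with $j\in S$. Leave the inputs of $a$ as indeterminates, and set all other allowed inputs to 1. By Eq. (6) and the description of the DAGs that fit $S$, we obtain

$$\Phi_S=\sum_{U\in\mathcal U(S)}B_a(U^*)\,R_U(t). \quad (11)$$

Here $R_U(t)$ is the sum of $\prod_{j\in S-U}b_j(J_j)$ over all acyclic choices of sets $J_j\subseteq S-\{j\}$ for $j\in S-U$. This is $RR(S-U)$ for the node set $S$ and the inputs $b_j$. Eq. (4) therefore gives

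$$R_U(t)=\sum_{U=U_0\subsetneq\cdots\subsetneq U_r=S}(-1)^{|S-U|+r}\prod_{l=1}^{r}\ \prod_{j\in U_l-U_{l-1}}\alpha_j(U_{l-1}). \quad (12)$$

We claim that the polynomials $R_U$, $U\in\mathcal U(S)$, have no common zero other than $t=0$. Given $t\ne0$, choose $U$ maximal under inclusion with $t_U\ne0$. The chain with $r=1$ contributes $\pm t_U^{|S-U|}$ to Eq. (12). For a chain with $r\ge2$ there are two cases.

1. $U_1\cap K\ne U$. Then $t_{U_1\cap K}=0$ by maximality, so the factors for $j\in U_2-U_1$ vanish.

2. $U_1\cap K=U$. Then $U_1$ meets $O$, and some $j\in S-U_1$ has $\nu(j)\in U_1$. Indeed, if $O\subseteq U_1$, any $j\in S-U_1$ will do. Otherwise the cycle $\nu$ must enter $U_1\cap O$ from some $j\in O-U_1$. The factor for this $j$ is $\alpha_j(U_l)$ for some $l\ge1$, and it vanishes by Eq. (9).

Thus $R_U(t)=\pm t_U^{|S-U|}\ne0$, which proves the claim.

After the substitution, each $h_g$ in Eq. (8) is either zero or a homogeneous polynomial in $t$ of positive degree. By the projective dimension theorem, fewer than $N$ such polynomials in $N$ complex variables always have a common zero other than the origin [Hartshorne, 1977, Theorem I.7.2].

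If $|\mathcal C(S)|<|\mathcal U(S)|$, there is therefore a point $t\ne0$ at which every $h_g$ vanishes. By Eq. (8), $\Phi_S$ vanishes at this point for all values of the inputs of $a$. By Eq. (11), every $R_U(t)$ is then zero, contradicting the claim. □

Combining Propositions 3 and 5, the number of multiplications in an acyclic program satisfying Eq. (6) is at least

$$\sum_{S\subseteq M}|\mathcal U(S)|=\sum_{S\subseteq M}2^{|S\cap K|}-2^{|K|}=2^{|M|-|K|}\,3^{|K|}-2^{|K|}. \quad (13)$$

Now take $q=1$ and $K=M_1=M$, so that $|M|=n-3$. If $f$ is the edge $u\to v$, choose $a=u$ and $z_1=v$. Every DAG that fits a set $S$ is even and contains $a\to z_1$, so Proposition 1 gives Eq. (6). We have proved our main result.

**Theorem 1** *Let $n\ge4$, let the prior satisfy Eq. (2) with $k=n-1$, and let $f$ be the constant 1 or a single edge. Every acyclic program that computes $P(f,D)$ for all complete binary data sets has at least $3^{n-3}-2^{n-3}$ multiplications. For positive modular priors, the least possible number of operations is therefore $\Theta(3^n)$.*

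## 4 A Lower Bound under Restricted Indegree

With one reader, the construction uses parent sets that contain almost all nodes. We can make them smaller by shrinking $K$ and dividing the work among several readers.

Let $3n^{2/3}\le k\le n-1$, which implies $k>27$. Set $b=\lceil 3n/k\rceil$ and $q=\binom b2$. Since $b<4n/k$ and $b-1<3n/k$,

$$q\le 6n^2/k^2\le 2k/9. \quad (14)$$

The set $M$ has $n-q-2$ nodes. Divide it into $b$ blocks of at most $\lceil k/3\rceil$ nodes each, and let $M_1,\ldots,M_q$ be the unions of two distinct blocks. Any two nodes of $M$ then have a common reader. Choose $K\subseteq M$ with $|K|=k-q-3$, which lies between 2 and $|M|$.

Every allowed parent set has size at most

$$\max\{|K|+3,\ 2\lceil k/3\rceil+2,\ q+2\}\le k.$$

With $a$ and $z_1$ chosen as before, Proposition 1 again gives Eq. (6). The bound in Eq. (13) is at least

$$2^{|M|-1}(3/2)^{|K|}=3^{-q-3}\,2^n(3/2)^k.$$

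Using Eq. (14) and $(3/2)\,3^{-2/9}>1.17$, we arrive at the following theorem.

**Theorem 2** *Let $3n^{2/3}\le k\le n-1$, let the prior satisfy Eq. (2) for maximum indegree $k$, and let $f$ be the constant 1 or a single edge. Every acyclic program that computes $P(f,D)$ for all complete binary data sets has at least*

$$3^{-3-6n^2/k^2}\;2^n\,(3/2)^k\ \ge\ \tfrac1{27}\,2^n\,(1.17)^k$$

*multiplications. For $k=\lfloor\alpha n\rfloor$ with $0<\alpha<1$ fixed, this is $\Omega(2^n(3/2)^{\alpha n})$.*

In comparison, the sum over orders uses $O(n2^n)$ multiplications for every $k$.

## 5 Consequences

### 5.1 Computing posteriors for all edges

Tian and He obtain all edge posteriors in $O(n3^n)$ operations. The extra factor $n$ can be removed by reverse-mode differentiation, which computes all partial derivatives of a program with a constant factor more operations [Baur and Strassen, 1983]. For a modular prior,

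$$P(u\to v,D)=\sum_{J\ni u}B_v(J)\,\frac{\partial RR(V)}{\partial B_v(J)}.$$

Given the derivatives, these sums take $O(n^22^n)$ operations for all edges together. Reverse-mode differentiation computes each derivative as a sum over contexts, so every term in these sums is a term of the original program and hence a DAG. With Theorem 1, this shows that one edge and all edges both cost $\Theta(3^n)$ operations for acyclic programs.

### 5.2 Representing the posterior by a sum-product network

Sum-product networks [Poon and Domingos, 2011] have been used to approximate posteriors over structures, with the parent sets as variables [Wang *et al.*, 2022]. Our lower bound limits exact representations of this kind, and it does so for each individual data set.

Fix $D$ and a positive modular prior. Consider a complete and decomposable sum-product network over $Pa_1,\ldots,Pa_n$ that represents $P(G|D)$, and delete its edges of weight zero. In terms of indicator variables $\lambda_i(J)$, it is a program with positive coefficients that computes

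$$\sum_GP(G|D)\prod_i\lambda_i(Pa_i).$$

No terms cancel, so the program is acyclic. Since $P(G|D)$ is positive and modular, rescaling the inputs and the output makes every $c(G)$ equal to 1. Eq. (13) then applies. A product node with $r$ children accounts for $r-1$ multiplications, so the network has at least $3^{n-3}-2^{n-3}$ edges.

The base 3 can also be reached without subtraction. Apply the topological sort of Kahn (1962) to a DAG. Start with a queue $T_0$ holding its roots. At stage $l$, process the smallest node $v_l$ in the queue, and add the set $T_l$ of nodes whose last unprocessed parent was $v_l$. A DAG produces a given run exactly when the nodes of $T_0$ are roots and each $j\in T_l$, $l\ge1$, satisfies $v_l\in Pa_j\subseteq\{v_1,\ldots,v_l\}$. Hence

$$RR(V)=\sum_{\text{runs}}\ \prod_{j\in T_0}B_j(\emptyset)\ \prod_{l\ge1}\ \prod_{j\in T_l}\ \sum_{v_l\in J\subseteq\{v_1,\ldots,v_l\}}B_j(J).$$

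All inner sums can be tabulated with $O(n^32^n)$ additions, by one fast Möbius transform for each pair $(j,v_l)$. To sum over runs, we decide membership in $T_l$ one node at a time. A state consists of the processed set, the queue, the last processed node, and the node under consideration. There are $O(n^23^n)$ states, each with at most two transitions. The nodes that have received parents are determined by the state, so the resulting network is complete and decomposable.

**Theorem 3** *For every complete data set and every positive modular prior, the smallest complete and decomposable sum-product network representing $P(G|D)$ over the parent sets has $\Omega(3^n)$ and $O(n^23^n)$ edges.*

## 6 Conclusion

We have shown that exact Bayesian averaging under a positive modular prior costs $\Theta(3^n)$ operations for acyclic programs. The sum over orders has the same terms and needs only $O(n2^n)$ multiplications. For dynamic programming, the exponential gap is thus caused by the requirement that each DAG be counted once. A program with a smaller base must form terms that are not DAGs and then cancel them, as the algorithm of Koivisto and Röyskö does.

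Three questions remain open. The first is the cost for constant indegree. Eq. (3) uses an indegree bound only in forming the tables $A_i$, and Theorem 1 shows that an acyclic program with a smaller base would have to use the bound in the recurrence itself. The second is whether programs that are not acyclic can reach base 2. The third is whether a bound above $2^n$ holds for every positive prior that respects Markov equivalence, including those that violate Eq. (2).

## Appendix: Proof of Proposition 1

Let $D$ have $N$ records, and let $s$ be the equivalent sample size. For $C\subseteq V$ and $x\in\{0,1\}^C$, let $N_x$ be the number of records that agree with $x$ on $C$. Define

$$\phi(C)\equiv\frac{\Gamma(s)}{\Gamma(s+N)}\prod_{x\in\{0,1\}^C}\frac{\Gamma(s2^{-|C|}+N_x)}{\Gamma(s2^{-|C|})}.$$

Then $\phi(\emptyset)=1$ and $score_i(J:D)=\phi(J\cup\{i\})/\phi(J)$. Call $Pa_i\cup\{i\}$ the *family* of $i$. For nonempty $C$, let $u_G(C)$ be the number of families of $G$ equal to $C$, minus the number of parent sets equal to $C$. This vector is a variant of the standard imset of Studený (2005). We have

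$$P(D|G)=\prod_{C\ne\emptyset}\phi(C)^{u_G(C)}. \quad (15)$$

We first show that an even DAG $G$ shares its vector with no other DAG. The families of $G$ have odd size and its parent sets have even size. So the positive entries of $u_G$ add up to $n$ and list the families of $G$. Any DAG $G'$ with $u_{G'}=u_G$ must have these same $n$ families. Number the nodes in a topological order of $G$, so that the family of $i$ in $G$ is contained in $\{1,\ldots,i\}$. In $G'$, these sets are the families of distinct nodes, and each contains its own node. By induction on $i$, the $i$th set is the family of $i$ in $G'$ too. Hence $G'=G$.

Next we construct data that separate distinct vectors. For a distribution $p$ on $\{0,1\}^n$, let $H_p(C)$ be the entropy of its marginal on $C$, and put

$$L_u(p)\equiv\sum_{C\ne\emptyset}u(C)H_p(C).$$

Take the uniform distribution and condition on even parity on a nonempty set $C_0$. This lowers the entropy of $C$ by $\log2$ if $C\supseteq C_0$, and leaves it unchanged otherwise. As $C_0$ varies, these differences form a triangular basis of the vectors indexed by nonempty sets. Distinct vectors $u$ therefore give distinct functions $L_u$.

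The functions $L_u$ are continuous on the probability simplex and analytic in its interior. There are finitely many vectors $u_G$, so there is a rational interior point $p$ at which distinct ones give distinct values $L_{u_G}(p)$. For each multiple $N$ of a common denominator of $p$, let $D_N$ have $N$ records and empirical distribution $p$. Stirling's formula gives $\log\phi(C)=-NH_p(C)+O(\log N)$. By Eq. (15),

$$\log P(D_N|G)=-N\,L_{u_G}(p)+O(\log N). \quad (16)$$

Now suppose that real numbers $\gamma(G)$ satisfy $\sum_G\gamma(G)P(D_N|G)=0$ for all these $N$. Group the DAGs by their vectors. By Eq. (15), the likelihood is the same within a group. By Eq. (16), different groups have different exponential rates. The coefficients in each group must therefore add up to zero. An even DAG forms a group by itself, so

$$\gamma(G)=0\quad\text{for every even DAG } G. \quad (17)$$

Markov equivalent DAGs have equal BDe scores on all data [Heckerman *et al.*, 1995]. If an even DAG $G$ were equivalent to another DAG $G'$, then taking $\gamma(G)=1$, $\gamma(G')=-1$ and all other coefficients zero would contradict Eq. (17). Thus every even DAG is alone in its class, and Eq. (2) applies to it when its indegree is at most $k$.

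Finally, if the program is correct, then Eqs. (1) and (5) agree on all data sets. We may therefore take

$$\gamma(G)=c(G)\prod_{i=1}^nQ_i(Pa_i)-f(G)P(G).$$

For an even DAG of indegree at most $k$, Eqs. (2) and (17) give $c(G)=f(G)$. □
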